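# A Critical Confidence Level for Statistical Linearization of the Saturated Double Integrator

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust motion planners often replace an actuator limit by a chance constraint, evaluated on the covariance that statistical linearization predicts. The real actuator still saturates. We ask how large the confidence level $p$ must be for the predicted moments to stay within a bounded distance of the true ones. We answer this question for a double integrator in $\mathbb R^d$ with isotropic white noise, constant scalar feedback gains, a bound $A$ on the thrust norm, and a constant planned thrust $\bar u$ with margin $\delta$ to the actuator limits. The error is bounded in time for all stabilizing gains that meet the constraint if and only if
$$p\ge \Psi\Big(\delta\sqrt{(d+4/3)/(A^2-|\bar u|^2)}\Big),$$
where $\Psi$ is the standard normal distribution function. The cause is a power-law tail created by saturation. We compute its exact exponent and the exact order of growth of the time-averaged error, critical cases included. Finally, we apply the result to a powered descent with prescribed mass profile, in a small-noise, high-gain limit.

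## 1 Introduction

Statistical linearization turns a stochastic planning problem into a deterministic one, whose state consists of a predicted mean and a predicted covariance. Leparoux, Bonalli, Hérissé and Jean [9] apply it to the powered descent of a space vehicle. In one of their formulations, the commanded thrust must respect the actuator limits with probability at least $p$ under the predicted Gaussian law. They take $p=0.99$, and they point out that the resulting feedback must then be simulated with saturation. Their error estimate grows exponentially with the product of the gains and the horizon, and it does not involve $p$. This suggests a question: what does the chance constraint guarantee about the saturated vehicle, and how large must $p$ be?

The related works fall into three groups. The first concerns planning. Chance constraints are used to derive throttle margins in [12], while [6, 7] keep the saturation in the model and compute probabilistic reachable sets. The second concerns the external stability of saturated systems. The double integrator under saturated linear feedback is not input-to-state stable [13], although it can tolerate disturbances with bounded integrals [17]. For random disturbances, bounded feedbacks that keep the variance bounded are sought in [11, 15], and in [14] for the double integrator itself. To our knowledge, this literature gives neither a necessary and sufficient condition on given linear gains nor the tail of the stationary law. The third group studies noisy oscillators through an averaged energy, after Khasminskii [8]. Closest to our method is the work of Hairer [5] on two coupled oscillators. He adds correctors to powers of the energy in order to compare it with a Bessel-type diffusion. In his algebraic regime, this gives the tail exponent up to an arbitrarily small loss, away from the critical temperature.

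In this paper, we adapt Hairer's idea to the saturated double integrator in any dimension, with isotropic noise and scalar gains. The key observation is that both the dissipation and the diffusion of the energy can be averaged by exact identities. No integrability or ergodicity of the fast motion is needed. This yields an explicit exponent $\gamma$: a stationary law exists exactly when $\gamma>0$, its position tail is of order $R^{-\gamma}$, and the error of statistical linearization is bounded exactly when $\gamma>2$. The chance constraint turns out to imply a sharp lower bound on $\gamma$, whatever the gains and the noise intensity. Hence there is a critical confidence level. It is about $0.9367$ for a vertical descent at mid-throttle, and it is below $0.99$ whenever $d\le3$.

Section 2 sets up the model and the question. Section 3 determines the true dispersion and the critical level, and gives an accuracy estimate that does not depend on the horizon. Section 4 treats descents of finite duration and exhibits two planar feedback structures for which no level suffices.

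## 2 Modelling the saturated closed loop

Let $x=(r,v)\in\mathbb R^d\times\mathbb R^d$ be the deviation in position and velocity from a planned trajectory. Let $\bar u\in\mathbb R^d$ be the planned thrust acceleration, including the compensation of gravity. It is constant until Section 4. Given gains $k_1,k_2>0$ and a noise intensity $\sigma>0$, we consider
$$dr_t=v_t\,dt,\qquad dv_t=\big(S(\bar u-k_1r_t-k_2v_t)-\bar u\big)dt+\sigma\,dW_t,\qquad x_0=0. \tag{1}$$
Here $W$ is a $d$-dimensional Wiener process, and $S$ maps the commanded thrust to the delivered one.

**Assumption 1.** There are constants $0\le A_0<A$ such that:

- $S(\xi)=\lambda(|\xi|)\,\xi/|\xi|$ and $S(0)=0$, where $\lambda$ is nondecreasing, Lipschitz and piecewise $C^1$, with $\lambda(0)=0$ and $\lambda(\rho)=\min(\rho,A)$ for $\rho\ge A_0$;
- the margin $\delta$ is positive, where $\delta=A-|\bar u|$ if $A_0=0$, and $\delta=\min(A-|\bar u|,\,|\bar u|-A_0)$ otherwise.

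**Remark 1.** For $d=1$ and $A_0=0$, with thrust measured from the middle of its range, (1) is the vertical channel of the model in [9] with frozen mass. All constant stabilizing gains are then covered. For $d\ge2$, the map $S$ clips the norm of the command and keeps its direction. It can enforce a minimal thrust $A_0$ outside an arbitrarily small neighbourhood of the zero command.

Since $S$ is the identity near $\bar u$, the statistical linearization of (1) is $m\equiv0$ together with
$$\dot P=JP+PJ^\top+\begin{pmatrix}0&0\\0&\sigma^2I\end{pmatrix},\qquad P(0)=0,\qquad J=\begin{pmatrix}0&I\\-k_1I&-k_2I\end{pmatrix}.$$
The matrix $J$ is Hurwitz, and $P(t)$ increases to $P_\infty=\frac{\sigma^2}{2k_2}\operatorname{diag}(k_1^{-1}I,\,I)$.

Fix $p\in(1/2,1)$ and set $\kappa=\Psi^{-1}(p)$. Let $n=\bar u/|\bar u|$, or any unit vector if $\bar u=0$, and let $K_n=-(k_1n^\top,k_2n^\top)$. The chance constraint of [9, Problem 6] reads $\kappa\sqrt{K_nP(t)K_n^\top}\le\delta$. It holds for all $t\ge0$ if and only if
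$$\frac{\sigma^2}{2}\Big(\frac{k_1}{k_2}+k_2\Big)\le\frac{\delta^2}{\kappa^2}. \tag{2}$$
We call such gains *admissible at level $p$*.

Let $(\mathbf m,\mathbf P)$ be the true mean and covariance of $x_t$. As in [9], we measure the error by
$$\mathcal E(t)=|\mathbf m(t)-m(t)|^2+\|\mathbf P(t)-P(t)\|.$$

**Problem 1.** For which $p$ is $\sup_{t\ge0}\mathcal E(t)$ finite for all gains admissible at level $p$?

The answer is governed by the dimensionless number
$$\gamma=\frac{3k_2\,(A^2-|\bar u|^2)}{\sigma^2k_1}-\frac{3d}{2}. \tag{3}$$

## 3 Justification of the chance constraint

Assumption 1 is in force throughout. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the data of (1), but not on the state or on $t,T,R$. We write $f\asymp g$ when $cg\le f\le Cg$. Since $m=0$ and $P$ is bounded, we have $1+\mathcal E(t)\asymp1+\mathbb E|x_t|^2$.

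### 3.1 Estimates for the energy

We first record some standard facts. Write $\pi_T=\frac1T\int_0^T\operatorname{Law}(x_t)\,dt$.

**Lemma 1.** *Consider $dr_t=v_t\,dt$, $dv_t=b(x_t)\,dt+\sigma\,dW_t$, with $b$ bounded and Lipschitz and any initial law. This process is Feller, and its transition probabilities at positive times are equivalent to Lebesgue measure. One of the following holds:*

- *there is a unique invariant probability $\pi$, it is equivalent to Lebesgue measure, and $\pi_T(B)\to\pi(B)$ for every Borel set $B$;*
- *there is no invariant probability, and $\pi_T(\mathcal K)\to0$ for every compact set $\mathcal K$.*

*Proof.* The Feller property follows from Grönwall's inequality. Girsanov's theorem reduces the equivalence to the case $b=0$, where the transition probabilities are nondegenerate Gaussians. By Doob's theorem [3, Theorem 4.2.1], mutually equivalent transition probabilities are equivalent to any invariant probability and converge to it on every Borel set. This gives the first alternative.

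Now let $\nu$ be a vague limit point of $\pi_T$, and let $Q_t$ be the semigroup. For continuous, compactly supported $f\ge0$, we have $\nu(Q_tf)\le\liminf\pi_T(Q_tf)=\nu(f)$ along the relevant sequence. Since $\nu Q_t$ and $\nu$ have the same finite mass, $\nu$ is invariant. It is therefore zero if no invariant probability exists. ∎

We return to (1) and set
$$s=k_1r+k_2v,\qquad \phi(s)=\bar u+S(s-\bar u),\qquad F(s)=\bar u\cdot s+\int_{|\bar u|}^{|s-\bar u|}\lambda(\rho)\,d\rho .$$
Then $dv_t=-\phi(s_t)\,dt+\sigma\,dW_t$. The function $F$ is convex, its gradient $\phi$ is bounded and Lipschitz, and $F(s)=|s|^2/2$ for $|s|\le\delta$. Hence
$$|\phi(s)|\asymp\min(|s|,1),\qquad F(s)\asymp\min(|s|^2,|s|). \tag{4}$$
In the saturated region $|s-\bar u|>A$, a direct computation gives
$$|\phi|^2=A^2-|\bar u|^2+2\bar u\cdot\phi,\qquad \phi\cdot s=F+O(1),\qquad \Delta F=\frac{(d-1)A}{|s-\bar u|}. \tag{5}$$

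In the coordinates $(s,v)$, the generator is $L=X+Y$, where
$$X=k_1v\cdot\nabla_s-\phi\cdot\nabla_v,\qquad Y=-k_2\phi\cdot\nabla_s+\frac{\sigma^2}{2}\sum_{i=1}^dD_i^2,\qquad D=\nabla_v+k_2\nabla_s .$$
We use the energy
$$H=1+\tfrac{k_1}{2}|v|^2+F(s)\ \asymp\ 1+|v|^2+|r|,$$
a classical type of Lyapunov function for the saturated double integrator (see [16]). It satisfies
$$XH=0,\qquad DH=k_1v+k_2\phi,\qquad YH=-k_2|\phi|^2+\tfrac{\sigma^2}{2}\big(dk_1+k_2^2\Delta F\big). \tag{6}$$
In particular, $DH=O(H^{1/2})$ and $YH=O(1)$.

All test functions below are $C^1$ with locally Lipschitz gradient, are $C^2$ outside a closed null set, and have polynomially bounded derivatives up to order two. Dynkin's formula holds for them by mollification, because $x_t$ has a density for $t>0$ and moments of all orders. Writing $H_t=H(x_t)$, we obtain from (6), for each $q\ge1$,
$$\mathbb EH_T^q\le1+C\int_0^T\mathbb EH_t^{q-1}dt. \tag{7}$$

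The next lemma is the main step. It says that at high energy, $H$ behaves like the diffusion on the half-line with generator
$$\mathcal Bh(z)=a\big(zh''(z)-\gamma h'(z)\big),\qquad a=\sigma^2k_1/3 .$$

**Lemma 2.** *Let $q,M>0$, and let $h\in C^4([1,\infty))$ satisfy $|h^{(j)}(z)|\le Mz^{q-j}$ for $1\le j\le4$. There is a test function $V$ such that*
$$|V-h(H)|+|DV|\le CH^{q-1/2},\qquad LV\le(\mathcal Bh)(H)+CH^{q-3/2}.$$
*The constant $C$ depends on $h$ only through $q$ and $M$.*

*Proof.* Set $\langle s\rangle=(1+|s|^2)^{1/2}$ and
$$\psi_1=H\,\bar u\cdot v,\qquad \psi_2=s\cdot v,\qquad \psi_3=\langle s\rangle^{-1/2}s\cdot v .$$
The map $s\mapsto\langle s\rangle^{-1/2}s$ has bounded first and second derivatives. Together with (6), this shows that each $\psi_i$ satisfies $\psi_i=O(H^{3/2})$, $D\psi_i=O(H)$ and $Y\psi_i=O(H^{1/2})$. If $\chi^{(j)}(z)=O(z^{q-2-j})$ for $j=0,1,2$, the product rule and $XH=0$ therefore give
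$$L\big(\chi(H)\psi_i\big)=\chi(H)\,X\psi_i+O(H^{q-3/2}). \tag{8}$$

Using (5), we compute
$$\begin{aligned}
X\psi_1&=-H\,\bar u\cdot\phi,\\
X\psi_2&=k_1|v|^2-\phi\cdot s=\tfrac32k_1|v|^2-H+O(1)=2H-3F+O(1),\\
X\psi_3&\ge\langle s\rangle^{-1/2}\big(\tfrac{k_1}{2}|v|^2-\phi\cdot s\big)\ge\langle s\rangle^{-1/2}H-CH^{1/2}.
\end{aligned} \tag{9}$$
The second line is the virial identity. The third uses $(s\cdot v)^2\le\langle s\rangle^2|v|^2$ and $\langle s\rangle\le CH$.

Since $a\gamma=k_2(A^2-|\bar u|^2)-d\sigma^2k_1/2$, relations (5), (6) and (9) yield
$$YH=-a\gamma+2k_2H^{-1}X\psi_1+e(s),\qquad \tfrac{\sigma^2}{2}|DH|^2=aH+aX\psi_2+O(H^{1/2}), \tag{10}$$
where $|e(s)|\le C_0\langle s\rangle^{-1/2}$ for some constant $C_0$. By the last line of (9),
$$h'(H)\,e(s)\le MC_0H^{q-2}X\psi_3+CH^{q-3/2}.$$
Insert these relations into $Lh(H)=h'(H)\,YH+\frac{\sigma^2}{2}h''(H)|DH|^2$. By (8), all terms containing $X\psi_i$ cancel if we take
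$$V=h(H)-2k_2\frac{h'(H)}{H}\psi_1-a\,h''(H)\psi_2-MC_0H^{q-2}\psi_3. \tag{11}$$
The bounds on $V-h(H)$ and $DV$ follow from those on the $\psi_i$. ∎

Applying the lemma to $z^q$ and to $-z^q$, we obtain functions $V_q^\pm=H^q+O(H^{q-1/2})$ with
$$\pm\Big(LV_q^\pm-aq(q-1-\gamma)H^{q-1}\Big)\le CH^{q-3/2}. \tag{12}$$

We also need to turn a drift inequality into a bound at each fixed time. The following lemma is a continuous-time relative of a theorem of Pemantle and Rosenthal [10]. Its proof uses a time-dependent concave transform, in the spirit of [4].

**Lemma 3.** *Let $j,b_0,b_1>0$ and $q>j+1$. Suppose that a test function $V(t,x)\ge1$, of class $C^1$ in time, satisfies $(\partial_t+L)V\le b_0-b_1V^{1-1/q}$ on $[0,T]$. The coefficients of (1) may depend on time. Then*
$$\mathbb EV(T,x_T)^{j/q}\le2V(0,0)^{j/q}+\frac{2q(q-j)}{j(q-j-1)}\,\frac{b_0}{b_1}.$$

*Proof.* Set $\alpha=j/q$, $\eta=\alpha b_1/(q-j)$ and $\theta(t)=1+\eta(T-t)$. For $y\ge1$, let $Z=y^{1-\alpha}+\theta^{q-j}$ and $G(t,y)=y/Z$. The function $G$ is concave in $y$, because it is half the harmonic mean of the concave functions $y^\alpha$ and $y\,\theta^{j-q}$. Moreover,
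$$\frac{\alpha}{Z}\le\partial_yG\le\frac1Z,\qquad \partial_tG=\frac{\alpha b_1\,y\,\theta^{q-j-1}}{Z^2}\le\frac{\alpha b_1y^{1-1/q}}{Z},$$
where we used $y^{1/q}\theta^{q-j-1}\le\max(y^{1/q},\theta)^{q-j}\le Z$. Thus $(\partial_t+L)\,G(t,V)\le b_0\theta^{j-q}$. The integral of the right-hand side over $[0,T]$ is at most $b_0/(\eta(q-j-1))$. We conclude by Dynkin's formula, since $G(0,y)\le y^\alpha\le2G(T,y)$. ∎

### 3.2 The true dispersion

**Theorem 4.** *Consider (1) under Assumption 1, with $\gamma$ given by (3).*

1. *An invariant probability $\pi$ exists if and only if $\gamma>0$. In that case, $\pi(|r|\ge R)\asymp R^{-\gamma}$ for large $R$.*
2. *If $\gamma>2$, then $\sup_{t\ge0}\mathcal E(t)<\infty$.*
3. *If $\gamma\le2$, then for large $T$,*
$$\frac1T\int_0^T\mathcal E(t)\,dt\ \asymp\ \begin{cases}\log T&\text{if }\gamma=2,\\ T^{2-\gamma}&\text{if }0<\gamma<2,\\ T^2/\log T&\text{if }\gamma=0,\\ T^2&\text{if }\gamma<0.\end{cases}$$

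**Remark 2.** The noise is Gaussian, yet the true stationary law never has moments of all orders. The exponent does not depend on the minimal thrust $A_0$.

*Proof.* **Step 1: the case $\gamma>2$.** Choose $q\in(3,1+\gamma)$. Add a constant to $V_q^+$ to obtain $V\ge1$ with $V\asymp H^q$. By (12), $LV\le C-cV^{1-1/q}$. Lemma 3 with $j=2$ gives $\sup_t\mathbb EH_t^2<\infty$. Since $|x|\le CH$, assertion 2 follows.

**Step 2: upper bounds on the energy.** Let $\gamma\ge0$ and $V_*=V^+_{\gamma+3/4}$. By (12), $LV_*\le-cH^{\gamma-1/4}$ for large $H$. This dominates the remainder $CH^{\gamma-1/2}$ of Lemma 2 for $q=1+\gamma$. Hence $L(V^+_{1+\gamma}+V_*)\le C\mathbf 1_{\mathcal K}$ for some compact set $\mathcal K$, and
$$\mathbb EH_T^{1+\gamma}\le C+CT\,\pi_T(\mathcal K). \tag{13}$$

Suppose now that $\gamma>0$. For $R\ge1$, define $h_R$ by $h_R(1)=0$ and $h_R'(z)=z^\gamma(1+z/R)^{-\gamma}$. Lemma 2 applies with $q=1+\gamma$ and $M$ independent of $R$, and
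$$\mathcal Bh_R(z)=-a\gamma R^\gamma\Big(\frac{z}{z+R}\Big)^{1+\gamma}.$$
Let $V$ be the corresponding test function. Uniformly in $R$, the function $V+V_*$ is bounded from below, is bounded at the origin, and satisfies $L(V+V_*)\le C-cR^\gamma\mathbf 1_{\{H\ge R\}}$. Dynkin's formula gives
$$\pi_T(H\ge R)\le CR^{-\gamma}\qquad(T,R\ge1). \tag{14}$$
By Lemma 1, an invariant probability $\pi$ exists and obeys the same bound.

**Step 3: lower bounds on the energy.** Let $\gamma$ be arbitrary and $\beta=\max(\gamma,0)$. Set $U=V^-_{1+\gamma}-V_*$ if $\gamma\ge0$, and $U=V_1^-$ if $\gamma<0$. Then $U/H^{1+\beta}\to1$ at infinity and $|DU|^2\le CH^{1+2\beta}$. For some large $\ell$, we also have $LU\ge cH^{-1/4}$ on $\{U\ge\ell\}$, and the bounded open set $\mathcal O=\{\ell+1<U<\ell+2\}$ is nonempty.

For $R\ge R_0$ with $R_0$ large, put $N=R^{1+\beta}$ and $B_R=\{R/2\le H\le4R\}$, so that $\{N\le U\le2N\}\subset B_R$. Choose a smooth function $\Theta$ such that:

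- $\Theta=0$ on $(-\infty,\ell]$, and $\Theta'$ increases from $0$ to $1$ on $[\ell,\ell+1]$;
- $\Theta'=1$ on $[\ell+1,N]$;
- $\Theta'$ decreases to $0$ on $[N,2N]$ with $\Theta''\ge-2/N$, and vanishes afterwards.

Then $0\le\Theta(U)\le C\min(H,R)^{1+\beta}$, and
$$L\Theta(U)=\Theta'(U)\,LU+\tfrac{\sigma^2}{2}\Theta''(U)|DU|^2\ge c\mathbf 1_{\mathcal O}-CR^\beta\mathbf 1_{B_R}.$$
As $\Theta(U)$ is constant outside a compact set, Dynkin's formula applies for any initial law. It gives
$$c\,\pi_T(\mathcal O)\le T^{-1}\,\mathbb E\min(H_T,R)^{1+\beta}+R^\beta\pi_T(B_R). \tag{15}$$
Starting from an invariant probability $\pi$ and letting $T\to\infty$, we obtain
$$\pi(B_R)\ge cR^{-\beta}\qquad(R\ge R_0), \tag{16}$$
because $\pi(\mathcal O)>0$. This is impossible when $\beta=0$, so no invariant probability exists for $\gamma\le0$.

**Step 4: from energy to position.** By (9), $X\psi_2\ge2H-C|r|-CH^{1/2}$.

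Suppose $\gamma>0$. Let $\chi(z)=\chi_0(z/R)$, where $\chi_0\ge0$ is smooth, equals $1$ on $[1/2,4]$, and is supported in $[1/4,8]$. Integrate (8) against $\pi$, with $i=2$ and $q=2$. The left-hand side has integral zero, and the remainder is supported in $\{R/4\le H\le8R\}$. By (14) and (16), for large $R$,
$$C\,\pi\big(\chi(H)|r|\big)\ge2\pi\big(\chi(H)H\big)-CR^{1/2-\gamma}\ge cR^{1-\gamma}.$$
On the other hand, for every $\eta>0$,
$$\pi\big(\chi(H)|r|\big)\le C\eta R^{1-\gamma}+CR\,\pi(|r|\ge\eta R).$$
Taking $\eta$ small gives the lower bound in assertion 1. The upper bound follows from (14) and $|r|\le CH$.

For any $\gamma$, take instead $\chi(z)=z$ and $q=3$ in (8). Young's inequality gives $L(H\psi_2)\ge H^2-C|r|^2-C$. By (7), $\mathbb E|H\psi_2|(x_T)\le C+CT\,\pi_T(H^{3/2})$. Dynkin's formula and another use of Young's inequality yield $\pi_T(H^2)\le C+C\pi_T(|r|^2)$ for $T\ge1$. Therefore
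$$1+\frac1T\int_0^T\mathcal E(t)\,dt\asymp\pi_T(H^2),$$
and it remains to estimate $\pi_T(H^2)$ for large $T$.

**Step 5: the case $0<\gamma\le2$.** By (13) and (7), $\mathbb EH_t^{2+\gamma}\le C(1+t)^2$. Since $H^2\le\min(H,T)^2+T^{-\gamma}H^{2+\gamma}$, bound (14) gives
$$\pi_T(H^2)\le C\int_1^TR^{1-\gamma}dR+CT^{2-\gamma}.$$

Conversely, (14) gives $\pi_T(\min(H,R)^{1+\gamma})\le CR$. For each $R$, there is thus $T'\in[T/2,T]$ with $\mathbb E\min(H_{T'},R)^{1+\gamma}\le CR$. Apply (15) at time $T'$, using $\pi_{T'}(\mathcal O)\ge\pi(\mathcal O)/2$ and $\pi_{T'}\le2\pi_T$. We get
$$\pi_T(H\ge R/2)\ge cR^{-\gamma}\qquad(R_0\le R\le cT).$$
Integration against $R\,dR$ gives the matching lower bound.

**Step 6: the case $\gamma\le0$.** By (7), $\mathbb EH_T^2\le CT^2$. By Lemma 1 and Step 3, $\pi_T(H^{-1/4})\to0$. If $\gamma<0$, then $LV_1^-\ge a|\gamma|-CH^{-1/2}$. Hence $\mathbb EH_T\ge cT$ and $\mathbb EH_T^2\asymp T^2$.

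Let $\gamma=0$. Sum (15) over the powers $R$ of $16$ in $[R_0,T]$. The sets $B_R$ are disjoint, so $\pi_T(\mathcal O)\le C/\log T$. By Lemma 1, the function $x\mapsto\mathbb P_x(x_1\in\mathcal O)$ is positive and lower semicontinuous, so it is bounded away from zero on $\mathcal K$. It follows that $\pi_T(\mathcal K)\le C\pi_{T+1}(\mathcal O)$. Now (13) and (7) give $\mathbb EH_T^2\le CT^2/\log T$.

For the converse, apply Lemma 2 to $h(z)=-z\log z$ with $q=5/4$. Since $\mathcal Bh=-a$, we obtain $\mathbb E[H_T\log H_T]\ge aT-o(T)$. The inequality $H\log H\le3H\log T+T^{-3/2}H^2$ then gives $\mathbb EH_T\ge cT/\log T$. Finally, $LV_2^-\ge aH-C$ yields $\mathbb EH_T^2\ge cT^2/\log T$.

In both cases, averaging in time preserves the order of growth. ∎

**Remark 3.** Assertion 2 persists if $\sigma\,dW_t$ is replaced by $g\,dW_t$, where $g$ is a constant invertible matrix with $gg^\top\le\sigma^2I$. Indeed, the identities (10) become upper bounds. This is all that Step 1 needs, because there $h'$ and $h''$ are nonnegative.

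### 3.3 The critical level

We can now solve Problem 1. Define
$$p_*=\Psi\left(\delta\sqrt{\frac{d+4/3}{A^2-|\bar u|^2}}\right),\qquad \gamma_p=\frac32\left(\frac{\kappa^2(A^2-|\bar u|^2)}{\delta^2}-d\right).$$

**Theorem 5.** *Consider (1) under Assumption 1, with any $\sigma>0$. As the gains range over those admissible at level $p$, the exponent $\gamma$ takes exactly the values in $(\gamma_p,\infty)$. Consequently:*

- *if $p\ge p_*$, then $\sup_t\mathcal E(t)<\infty$ for all admissible gains;*
- *if $p<p_*$, there are admissible gains for which the time average of $\mathcal E$ grows like a positive power of the horizon.*

*Proof.* Put $\vartheta=\sigma^2k_1/(2k_2)$. Constraint (2) reads $\vartheta+\sigma^2k_2/2\le\delta^2/\kappa^2$. Since $\vartheta$ and $k_2$ can be chosen independently, $\vartheta$ ranges exactly over $(0,\delta^2/\kappa^2)$. The first claim follows from $\gamma=\frac32\big((A^2-|\bar u|^2)/\vartheta-d\big)$. Finally, $\gamma_p\ge2$ is equivalent to $p\ge p_*$, and Theorem 4 applies. ∎

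The bound on $\mathcal E$ in this theorem may depend on the gains. For a fixed damping ratio and $p$ close to one, the error is also small compared with the predicted dispersion, uniformly in time. Let $x^{\rm lin}$ solve (1) with $S$ replaced by the identity and the same Wiener process. The law of $x_t^{\rm lin}$ is the predicted Gaussian $\mathcal N(0,P(t))$.

**Proposition 6.** *Fix $d$, $S$, $\bar u$ and $\zeta>0$. There are $c,C,\kappa_0>0$, depending only on these data, with the following property. If $k_2=\zeta\sqrt{k_1}$ and (2) holds with $\kappa\ge\kappa_0$, then*
$$\sup_{t\ge0}\ \mathbb E\big|P_\infty^{-1/2}(x_t-x_t^{\rm lin})\big|^2\le Ce^{-c\kappa^2}.$$

*Proof.* Use the variables $(k_1r,\sqrt{k_1}\,v)$ and the time $\sqrt{k_1}\,t$. This replaces $(k_1,k_2,\sigma)$ by $(1,\zeta,\sigma k_1^{1/4})$, and it changes neither (2) nor the quantity to be estimated. We may thus assume $k_1=1$, $k_2=\zeta$ and $\sigma^2\le C/\kappa^2$. In this proof, constants do not depend on $\sigma$.

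Set $Z=H-\eta\psi_2/H$ for a small $\eta>0$. By (4), $|\psi_2|\le C(H-1)H^{1/2}$, so $Z-1\asymp H-1$. The first-order part $L_0=X-\zeta\phi\cdot\nabla_s$ of the generator satisfies
$$L_0Z=-\zeta|\phi|^2\Big(1+\frac{\eta\psi_2}{H^2}\Big)-\eta\,\frac{|v|^2-\phi\cdot s-\zeta\,\phi\cdot v}{H}.$$
Again by (4), both $\phi\cdot s/H$ and $F/H$ are at most $C|\phi|^2$. For $\eta$ small, it follows that
$$L_0Z\le-c\big(|\phi|^2+|v|^2/H\big)\le-c\,(Z-1)/Z.$$
Direct differentiation gives $|DZ|^2\le C(Z-1)$ and $|\sum_iD_i^2Z|\le C$. Hence, with constants independent of $q\ge1$,
$$LZ^q\le qZ^{q-1}\Big[(Cq\sigma^2-c)\frac{Z-1}{Z}+C\sigma^2\Big].$$

Take $q=b_1/\sigma^2$ with $Cb_1\le c/2$. For $\kappa_0$ large we have $q\ge4$, and the bracket is at most $-\sigma^2$ unless $Z\le1+C\sigma^2$. In the latter case, $Z^q\le C$. Thus $LZ^q\le b_0-b_1Z^{q-1}$, with $b_0,b_1$ independent of $\sigma$. Lemma 3 with $j=q/2$ gives $\sup_t\mathbb EZ(x_t)^{q/2}\le2+8b_0/b_1$.

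Since $\phi(s)=s$ for $|s|\le\delta$, we have $|s-\phi(s)|\le CZ\,\mathbf 1_{\{Z\ge1+c\}}$. Therefore
$$\sup_t\mathbb E|s_t-\phi(s_t)|^2\le C(1+c)^{2-q/2}\le Ce^{-c/\sigma^2}.$$
The difference $w=x-x^{\rm lin}$ solves $\dot w=Jw+(0,\,s-\phi(s))$ with $w_0=0$. As $J$ is Hurwitz, $\sup_t\mathbb E|w_t|^2\le Ce^{-c/\sigma^2}$. We conclude using $P_\infty=\frac{\sigma^2}{2\zeta}I$ and $\sigma^2\le C/\kappa^2$. ∎

## 4 Application: throttle margins in powered descent

### 4.1 Framework

A descent has a finite duration $t_f$, during which the plan and the mass vary. We assume that the mass follows its planned profile $\mu(t)$. The actuator map becomes $S_t(\xi)=\omega(t)\,S(\xi/\omega(t))$ with $\omega(t)=\mu(0)/\mu(t)$, and its limits are $\omega(t)A_0$ and $\omega(t)A$.

**Assumption 2.** The functions $\mu,\bar u,k_1,k_2$ are $C^1$ on $[0,t_f]$. The functions $\mu,k_1,k_2$ are positive, and $(S_t,\bar u(t))$ satisfies Assumption 1 for every $t$.

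We write $\gamma(t)$, $p_*(t)$ and $P_\infty(t)$ for the quantities obtained by freezing the data at time $t$. On a fixed interval, the threshold appears when the noise is weak and the gains are raised so as to use the same throttle margin. This leads to
$$dr_t=v_t\,dt,\qquad dv_t=\Big(S_t\big(\bar u-\varepsilon^{-2}k_1r_t-\varepsilon^{-1}k_2v_t\big)-\bar u\Big)dt+\sqrt\varepsilon\,\sigma\,dW_t,\qquad x_0=0.$$
Both (2) and (3) are invariant under this scaling. Set $y_t^\varepsilon=(\varepsilon^{-2}r_t,\varepsilon^{-1}v_t)$. In the fast time $\tau=t/\varepsilon$, this process solves (1) with the data evaluated at $\varepsilon\tau$.

The predicted covariance $P^\varepsilon(t)$ of $y^\varepsilon_t$ is bounded uniformly for small $\varepsilon$, and it tends to $P_\infty(t)$ for each $t>0$. Indeed, the $C^1$ solution $\Pi$ of $J^\top\Pi+\Pi J=-I$ shows that the slowly varying linear system is uniformly exponentially stable, and the equation for $P^\varepsilon-P_\infty$ has a forcing of order $\varepsilon$.

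### 4.2 Validity of the prediction along a descent

The next result characterizes the plans for which the true dispersion stays within the predicted order of magnitude.

**Theorem 7.** *Under Assumption 2,*
$$\limsup_{\varepsilon\to0}\ \sup_{0\le t\le t_f}\mathbb E|y_t^\varepsilon|^2<\infty\quad\Longleftrightarrow\quad\min_{0\le t\le t_f}\gamma(t)>2 .$$
*In particular, the bound holds if the chance constraint is satisfied on $[0,t_f]$, for arbitrarily small $\varepsilon$, at a level $p\ge\max_tp_*(t)$.*

*Proof.* Suppose $\min\gamma>2$, and fix $q\in(3,1+\min\gamma)$. Define $V(\tau,\cdot)$ by (11) with $h(z)=z^q$ and the data frozen at $\varepsilon\tau$, and add a large constant. The data range over a compact set, so all constants, including $C_0$, can be chosen uniformly. Thus $1\le V\asymp H^q$ and $LV\le C-cV^{1-1/q}$.

At fixed $(r,v)$, we have $\partial_\tau s=O(\varepsilon H)$, $\partial_\tau H=O(\varepsilon H)$ and $\partial_\tau\psi_i=O(\varepsilon H^{3/2})$. Hence $|\partial_\tau V|\le C_1\varepsilon V$ for some constant $C_1$. Lemma 3 with $j=2$ applies to $e^{C_1(t_f-\varepsilon\tau)}V$ on $[0,T]$ for every $T\le t_f/\varepsilon$, with constants independent of $T$ and $\varepsilon$. This proves the bound.

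Conversely, suppose the bound holds, and fix $t_0\in[0,t_f]$. Choose $\varepsilon_i\to0$ and $t_i\to t_0$ with $(t_f-t_i)/\varepsilon_i\to\infty$. Along a subsequence, $y^{\varepsilon_i}_{t_i}$ converges in law to some $\nu$. In the fast time counted from $t_i$, the drifts are uniformly Lipschitz and converge locally uniformly to the drift frozen at $t_0$. By Grönwall's inequality, $y^{\varepsilon_i}_{t_i+\varepsilon_i\tau}$ converges in law, for each $\tau$, to the frozen process started from $\nu$.

By Fatou's lemma, the second moment of this process is bounded in time. By Lemma 1, it has an invariant probability with finite second moment. Assertion 1 of Theorem 4 then forces $\gamma(t_0)>2$.

For the last claim, let $\varepsilon\to0$ in the chance constraint. We obtain (2) for every $t>0$, and for $t=0$ by continuity. Theorem 5 gives $\gamma(t)>2$ for every $t$. ∎

### 4.3 Feedback structures for which no level suffices

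In the plane, some restriction on the feedback is necessary. The feedback used in [9] acts on the norm and on the angle of the thrust. With constant parameters and frozen mass, it delivers the acceleration
$$\operatorname{sat}(\rho+K_nx)\,\big(\cos(\theta+K_dx),\ \sin(\theta+K_dx)\big), \tag{17}$$
where $\operatorname{sat}$ is bounded and Lipschitz. If $\bar u\ne0$ and $\operatorname{sat}$ is the identity near $|\bar u|$, suitable parameters give it the same statistical linearization as (1).

**Proposition 8.** *Let $d=2$, and let $\bar u\neq0$ be vertical and constant.*

1. *If the delivered thrust in (1) is replaced by (17), with any constant parameters, then $\frac1T\int_0^T\mathbb E|x_t|^2dt\to\infty$.*
2. *If $k_1$ in (1) is replaced by a matrix $K_1=\operatorname{diag}(k_y,k_z)$, then for every $p\in(1/2,1)$ there are positive gains for which the chance constraint holds, $P$ is bounded, and $\mathcal E$ is unbounded.*

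*Proof.* For the first claim, choose $e\in\mathbb R^2\setminus\{0\}$ with $K_n(e,0)=0$. Scale it so that $K_d(e,0)\in\{0,2\pi\}$. The dynamics commute with translation by $(e,0)$. An invariant probability would be unique by Lemma 1, hence invariant under this translation, which is impossible. The second alternative of Lemma 1 gives the claim.

For the second claim, the linearized system splits into two stable scalar loops. The chance constraint involves only $k_z$ and $k_2$, and we choose these to satisfy it. With $s=K_1r+k_2v$ and $H=1+\frac12v^\top K_1v+F(s)$, the computation (6) gives
$$LH\ge\tfrac{\sigma^2}{2}(k_y+k_z)-4A^2k_2,$$
because $\Delta F\ge0$ and $|\phi|\le2A$. For large $k_y$, we get $\mathbb EH_t\ge ct$. Since $H\le C(1+|x|^2)$, the error is unbounded. ∎

The first claim concerns long times. It does not contradict the simulations in [9], which last about 35 seconds.

### 4.4 Numerical values

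Since $\delta^2\le A^2-|\bar u|^2$, we always have $p_*\le\Psi(\sqrt{d+4/3})$. For $d=1,2,3$, this bound is approximately $0.9367$, $0.9661$ and $0.9813$. Within model (1), the level $p=0.99$ is therefore sufficient in every physical dimension.

At its initial mass, the vehicle of [9] has a thrust acceleration between $5$ and $20\ \mathrm{m\,s^{-2}}$. For its vertical channel, Theorem 5 gives the following values.

| Planned thrust acceleration | Critical level $p_*$ | $\gamma_p$ at $p=0.99$ |
|---|---|---|
| $12.5\ \mathrm{m\,s^{-2}}$ (mid-throttle) | $0.937$ | $6.6$ |
| $9.81\ \mathrm{m\,s^{-2}}$ (hover) | $0.853$ | $15.7$ |

At mid-throttle, the level $p=0.9$ admits gains with infinite stationary variance. The level $p=0.99$ excludes them, but it still admits gains for which the stationary position error has no seventh moment.

## 5 Conclusion and perspectives

For the saturated double integrator with isotropic noise and scalar gains, a chance constraint on the predicted Gaussian law amounts to a lower bound on the exponent of the true power-law tail. It guarantees a bounded error for all admissible gains exactly from the level $p_*$ onwards. The same exponent decides the validity of the prediction along a descent with prescribed mass profile, in the small-noise, high-gain limit.

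Three questions remain open. The first is the exact exponent for anisotropic noise or general gain matrices, where identities (9) no longer suffice. The second is the effect of the fuel spent by the feedback, which makes the mass and the thrust limit random. The third is the time scale on which the angular feedback (17) departs from its linearization. This matters for the planning method of [9], which relies on that feedback to satisfy the accessibility condition of [2]. A similar question arises for other uses of statistical linearization with feedback, such as [1].
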